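# STRONG OPTIMALITY FOR A BANG-BANG TRAJECTORY WITH INFINITELY MANY SWITCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrachev, Stefani, and Zezza proved that a bang-bang extremal with finitely many regular simple switchings is a strict strong local minimizer if the second variation with respect to the switching times is positive definite. We extend this test to extremals whose switching times accumulate. The problem is in Mayer form, the controls take values in a simplex, and at most two vertices maximize the Hamiltonian at any time. The switching function may have degenerate zeros of two kinds. The first are finitely many Fuller times, at which the switchings accumulate geometrically with a nondegenerate switching function of order four; no commutation relation is imposed on the vector fields there. The second are any number of zeros satisfying a strict Kelley condition of finite intrinsic order, nonisolated if that order exceeds one. We deduce strict strong optimality, with a growth estimate, from two conditions: the finite-dimensional second variations are uniformly positive, and a quartic functional built from five Lie brackets is coercive at each Fuller time. If the linearized end point map is transversal to the constraint and the test variations can be realized by controls, both conditions are also necessary for the growth estimate.

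**Key words.** optimal control, bang-bang controls, Fuller phenomenon, second variation, strong local optima

**AMS subject classifications.** 49K15, 49K30

## 1. Introduction

This paper is about the reduction of strong local optimality to finite-dimensional tests. The model result is [ASZ02, Theorem 2.6]. It concerns a bang-bang extremal with finitely many simple switchings, each satisfying the strict bang-bang Legendre condition. One restricts the problem to the trajectories obtained by moving the initial point and the switching times. If the second variation of this subproblem is positive definite, the extremal is a strict local minimizer in the $C^0$ topology.

Finiteness of the number of switchings is a real restriction. In Fuller's problem [Ful61] the optimal switching times form a convergent geometric progression. Kupka [Kup90] showed that extremals with accumulating switchings persist under perturbations of the vector fields, although such perturbations destroy the commutation relations of Fuller's system. A test meant for these extremals should therefore not rely on those relations.

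We give such a test in Theorem 2.8. It contains the theorem of [ASZ02], and it applies to the nondegenerate Fuller times of Definition 2.2. It also allows the Kelley times of Definition 2.3, and hence chattering junctions with singular arcs of any intrinsic order. Theorem 2.9 shows that, under a constraint qualification, its two conditions are equivalent to a growth estimate for the cost. Example 2.12 shows that uniform positivity of the second variation is not sufficient if nothing is assumed at the accumulation times.

Near an accumulation time the Legendre coefficients of the switchings tend to zero, and the piecewise smooth field of extremals of [ASZ02] is not available. We work instead with a sequence of competing trajectories. After normalization, the sequence has a weak limit and a part that concentrates at the Fuller times. The concentrating part may change the number and the order of the arcs. We show that it is governed by a homogeneous quartic functional, whose coercivity serves as the Legendre condition at a Fuller time. We then prove by duality that the weak limit can be approximated by variations at finitely many times. This step brings the problem back to the quadratic forms of [ASZ02].

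For finitely many switchings, second order conditions are also developed in [MO98, OM12]. They have been extended to a double switching in [PSp11], to finite concatenations of regular arcs in [AM26], and to extremals with first order singular arcs in [ABDL12, PSt20]. We do not treat multiple switchings. For chattering extremals, the closest sufficient condition we know is that of Zelikin and Borisov [ZB94] (see also [ZTC15]), which assumes that a whole Lagrangian family of extremals projects regularly on the state space. Agrachev and Beschastnyi [AB18] construct Jacobi curves of general extremals as limits over finite-dimensional spaces of variations, and obtain index theorems.

Several of our tools are borrowed. Normalizing a sequence by a quadratic order is the method of [MO98], and limits of bang-bang variations as measures are used in [CW18]. The coordinates at a Kelley time are a nonlinear form of Goh's transformation [Goh66]. Interpolation between primitives of the control is used in [BM18]. The cutoff in Lemma 4.2 is a one-dimensional case of spectral synthesis in Sobolev spaces [AH96], and the splitting of the sequence follows the concentration-compactness idea of P.-L. Lions. We prove what we need in each case.

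## 2. Statement of the results

Let $X_1,\dots,X_m$ be $C^\infty$ vector fields on an $n$-dimensional manifold $M$, and let $\Delta$ be the unit simplex of $\mathbb R^m$. We minimize $c_0(\xi(0))+c_T(\xi(T))$ subject to

$$\dot\xi=\sum_{i=1}^m u_i(t)X_i(\xi),\qquad u(t)\in\Delta,\qquad \xi(0)\in N_0,\quad \xi(T)\in N_T. \tag{2.1}$$

The time $T$ is fixed, the controls are measurable, and the costs and the embedded submanifolds $N_0,N_T$ are smooth. Norms and distances refer to a fixed Riemannian metric.

Put $H_i(\ell)=\langle\ell,X_i\rangle$ and $H=\max_iH_i$. Let $(\hat\xi,\hat u)$ be an admissible pair satisfying the Pontryagin maximum principle, with multiplier $p_0\in\{0,1\}$ and covector $\hat\lambda$. Write $x_0,x_T$ for its end points and $\hat h_t=\sum\hat u_i(t)X_i$. Thus $\langle\hat\lambda,\hat h_t\rangle=H(\hat\lambda)$ almost everywhere, and for every vector field $X$

$$\frac d{dt}\langle\hat\lambda,X\rangle=\langle\hat\lambda,[\hat h_t,X]\rangle,\qquad\text{where } [X,X']=DX'\,X-DX\,X'. \tag{2.2}$$

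As in [ASZ02], the transversality conditions allow us to extend $p_0c_0|_{N_0}$ and $p_0c_T|_{N_T}$ to functions $\alpha,\beta$ with $d\alpha(x_0)=\hat\lambda(0)$ and $d\beta(x_T)=-\hat\lambda(T)$. We set

$$J(\xi)=\alpha(\xi(0))+\beta(\xi(T)),\qquad \gamma_u(t)=\sum_iu_i(t)(H-H_i)(\hat\lambda(t))\ge0,\qquad \Gamma(u)=\int_0^T\gamma_u\,dt.$$

**ASSUMPTION 2.1** (simple switching). *For every $t\in[0,T]$, at most two indices satisfy $H_i(\hat\lambda(t))=H(\hat\lambda(t))$.*

Let $Z$ be the closed set of times with two maximizing indices. Near $\tau\in Z$ no other index is maximizing. Call the two fields $X_\pm$, and put

$$f=\tfrac12(X_++X_-),\quad g=g_1=\tfrac12(X_+-X_-),\quad g_{i+1}=[g_i,f],\quad \phi(t)=\langle\hat\lambda(t),g\rangle .$$

Near $\tau$ we have $Z=\{\phi=0\}$ and $\hat h_t=f+\hat\nu(t)g$, with $|\hat\nu|\le1$ and $\hat\nu\phi=|\phi|$. The derivative $\dot\phi=-\langle\hat\lambda,g_2\rangle$ is Lipschitz, and $\kappa=|\dot\phi|$ is a continuous function on $Z$.

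The times in $Z_0=\{\kappa>0\}$ are called *regular*. They are isolated in $Z$, and $\kappa>0$ is the strict bang-bang Legendre condition of [ASZ02]. The times in $Z_*=Z\setminus Z_0$ are called *degenerate*.

**DEFINITION 2.2.** *A time $\tau\in Z_*$ is a* Fuller time *if the following conditions hold.*

*(F1) The fields $g_1,g_2$ are independent at $\hat\xi(\tau)$, and $\hat\lambda(\tau)$ annihilates the brackets of $f,g$ of lengths $2$, $3$, and $4$.*

*(F2) There are $\theta,c>0$ such that, on each side of $\tau$ within $[0,T]$, the nearby points of $Z$ form a sequence $t_k\to\tau$, and*

$$\theta\le\frac{t_{k+1}-\tau}{t_k-\tau}\le1-\theta,\qquad |\phi(t)|\ge c\,|t-\tau|^3\operatorname{dist}(t,Z)\quad\text{near }\tau .$$

The bracket condition in (F1) concerns one covector only, and it is the setting of [Kup90]. Condition (F2) holds whenever $\phi$ is self-similar of degree four, with simple zeros accumulating on each side.

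**DEFINITION 2.3.** *A time $\tau\in Z_*$ is a* Kelley time of order $q\ge1$ *if $g_1,\dots,g_q$ are independent and commute near $\hat\xi(\tau)$, if*

$$\langle\hat\lambda(\tau),[g_q,g_{q+1}]\rangle<0,$$

*and if, when $q\ge2$, the time $\tau$ is not isolated in $Z$.*

The inequality is the strict condition of [KKM67], and it makes the order unique.

**ASSUMPTION 2.4.** *There is a finite set $F$ of Fuller times such that every point of $Z_*\setminus F$ is a Kelley time.*

For $t\in Z_*\setminus F$, let $\mathcal D_t$ be the local integral manifold of $g_1,\dots,g_q$ through $\hat\xi(t)$. For all other $t$, let $\mathcal D_t=\{\hat\xi(t)\}$. Its tangent space at $\hat\xi(t)$ is denoted by $D_t$.

### 2.1. The Legendre condition at a Fuller time

When we work near $\tau\in F$ we move the origin of time to $\tau$. We write $K_\rho$ for the part of $[-\rho,\rho]$ that lies in the time interval. Put $\ell=\hat\lambda(0)$, $Y=[g_1,g_2]$, and

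$$L_1=-\langle\ell,[g_2,g_3]\rangle,\qquad L_2=-\langle\ell,[g_2,Y]\rangle,$$

$$L_3=-\langle\ell,[f,[f,Y]]\rangle,\qquad L_4=-\langle\ell,[f,[g,Y]]\rangle,\qquad L_5=-\langle\ell,[g,[g,Y]]\rangle .$$

These numbers define the polynomial

$$L(t,v,w)=\frac{L_1}2w^2+\frac{L_2}2wv^2+\frac{L_3}4t^2v^2+\frac{L_4}6tv^3+\frac{L_5}{24}v^4. \tag{2.3}$$

With $V(t)=\int_0^t\hat\nu$ and $U(t)=\int_0^tV$, its Weierstrass excess is

$$\mathcal E_t(a,b)=L(t,V+a,U+b)-L(t,V,U)-a\,\partial_vL(t,V,U)-b\,\partial_wL(t,V,U).$$

A *model variation* on $K_\rho$ is a solution of $\dot a=\mu$, $\dot b=a$ with $|\hat\nu+\mu|\le1$. It is *closed* if $a=b=0$ at both ends of $K_\rho$.

**DEFINITION 2.5.** *The* strict Legendre condition *holds at $\tau\in F$ if there are $\rho,c>0$ such that every closed model variation on $K_\rho$ satisfies*

$$\int_{K_\rho}\bigl(|\phi\mu|+\mathcal E_t(a,b)\bigr)dt\ge c\int_{K_\rho}|\phi\mu|\,dt. \tag{2.4}$$

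By (F2), an interval $\pm[l,2l]$ meets a bounded number of bang arcs. Hence there is $\omega>0$ such that, for all small $l$,

$$\int_\Sigma|\phi|\,dt\ge\omega\, l^3|\Sigma|^2\qquad\text{for measurable }\Sigma\subset[l,2l]\text{ or }\Sigma\subset[-2l,-l]. \tag{2.5}$$

**PROPOSITION 2.6.** *The strict Legendre condition holds if $\sum_i|L_i-L_i'|<\omega/1800$, where the $L_i'$ are the coefficients of some polynomial (2.3) that is convex in $(v,w)$. In particular it holds if $L$ is convex in $(v,w)$, or if $L_1\ge0$ and $|L_2|+\dots+|L_5|<\omega/1800$.*

In Fuller's problem $L_1>0$ and $L_2=\dots=L_5=0$.

### 2.2. The finite-dimensional subproblems

Fix any dense subset $\Theta$ of $Z$. It contains $Z_0$, and if $Z_*=F$ we may take $\Theta=Z_0$. Let $\varepsilon:\Theta\to\mathbb R$ have finite support. Define $S_t(x,\varepsilon)$ by following $\hat h$ from $x$ and applying, at each $\tau\in\Theta$, the map

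$$\exp(-\varepsilon_\tau X_+)\circ\exp(\varepsilon_\tau X_-), \tag{2.6}$$

with the labels chosen so that $\dot\phi(\tau)\ge0$. At a regular time in $(0,T)$, the effect on the later trajectory is that of moving the switching to $\tau+\varepsilon_\tau$.

For each finite support, the function $\alpha(x)+\beta(S_T(x,\varepsilon))$ is smooth and has a critical point at $(x_0,0)$; see Lemma 3.4. Half its Hessian is denoted by $J''$. This defines a quadratic form on the space of all *variations* $\delta e=(\delta x,\varepsilon)$.

Let $\delta\xi(t)$ be the derivative of $S_t$ along $\delta e$. We take $\delta\xi(0)=\delta x$ before a possible jump, and $\delta\xi(T)$ after one. Let

$$\mathcal N=\{\delta e:\ \delta\xi(0)\in T_{x_0}N_0,\ \delta\xi(T)\in T_{x_T}N_T\}.$$

**DEFINITION 2.7.** *The second variation is* uniformly positive *if for almost every $t$ there is $c_t>0$ such that, for all $\delta e\in\mathcal N$,*

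$$J''[\delta e]^2\ge c_t\Bigl(\sum_\tau\kappa(\tau)\varepsilon_\tau^2+|\delta\xi(0)|^2+|\delta\xi(T)|^2+\operatorname{dist}(\delta\xi(t),D_t)^2\Bigr). \tag{2.7}$$

*The cost has* quadratic growth *if for almost every $t$ there are $c_t>0$ and a $C^0$ neighborhood of $\hat\xi$ in which every admissible pair satisfies*

$$J(\xi)-J(\hat\xi)\ge c_t\Bigl(\Gamma(u)+d(\xi(0),x_0)^2+d(\xi(T),x_T)^2+d(\xi(t),\mathcal D_t)^2\Bigr). \tag{2.8}$$

**THEOREM 2.8.** *Let Assumptions 2.1 and 2.4 hold. Suppose that the strict Legendre condition holds at each point of $F$ and that the second variation is uniformly positive. Then $\hat\xi$ is a strict strong local minimizer, and the cost has quadratic growth. If $p_0=0$, then $\hat\xi$ is $C^0$-isolated among the admissible trajectories.*

**THEOREM 2.9.** *Let Assumptions 2.1 and 2.4 hold. Let $\Theta$ consist of the regular times in $(0,T)$ and of the essential support of the set where $\hat u$ is not a vertex. Suppose that $\Theta$ is dense in $Z$ and that*

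$$\{\delta\xi(T):\ \delta x\in T_{x_0}N_0,\ \varepsilon\text{ arbitrary}\}+T_{x_T}N_T=T_{x_T}M. \tag{2.9}$$

1. *If $\hat\xi$ is a strong local minimizer, then $J''\ge0$ on $\mathcal N$.*
2. *The cost has quadratic growth if and only if the strict Legendre condition holds at each point of $F$ and the second variation is uniformly positive.*

*Remark 2.10.* Under the assumptions of [ASZ02], the set $Z=Z_0$ is finite and $F$ is empty. Uniform positivity is then positive definiteness, so Theorem 2.8 gives [ASZ02, Theorem 2.6].

If $Z_*$ is a single point, the last term of (2.7) can be dropped, because only finitely many switchings separate a time $t\notin Z$ from one of the end points. If this point is a Fuller time, enumerate $\Theta=Z_0$ and move only the first $k$ switching times. The least eigenvalue of the resulting form, relative to the remaining three terms of (2.7), is nonincreasing in $k$. Uniform positivity means that its limit is positive.

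### 2.3. Examples

*Example 2.11* (a Fuller time without commutation). On $[0,2]$, starting from the origin, consider

$$\dot s=1,\quad\dot v=\nu\in[-1,1],\quad\dot w=v,\quad \dot c=\tfrac12w^2+A\bigl(\tfrac12s^2v^2+\tfrac14v^4\bigr),\qquad A=\tfrac{272}{18109}.$$

Take $\hat\nu=(-1)^j$ on $(5^j,5^{j+1})$, $j\in\mathbb Z$, and $\hat\lambda(0)=-dc$. Then $p_w=\int_0^t\hat w$ and $\dot\phi=-p_w+A(t^2\hat v+\hat v^3)$.

Under $t\mapsto5t$ the functions $\hat v,\hat w,p_w,\phi$ are multiplied by $-5,-5^2,-5^3,-5^4$. This gives $\hat v(1)=-\frac23$, $\hat w(1)=-\frac8{39}$, and $p_w(1)=-\frac{88}{2457}$. For $0\le\sigma\le4$,

$$\dot\phi(1+\sigma)=\bigl(\tfrac{88}{2457}-\tfrac{26}{27}A\bigr)+\bigl(\tfrac8{39}+A\bigr)\sigma+\bigl(\tfrac13-\tfrac23A\bigr)\sigma^2-\bigl(\tfrac16-2A\bigr)\sigma^3 .$$

Its integral is $\frac{3184}{27}A-\frac{4352}{2457}=0$, so $\phi(1)=\phi(5)=0$. The coefficients change sign once. Hence $\phi>0$ on $(1,5)$, both zeros are simple, and $\hat\nu=\operatorname{sgn}\phi$.

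Conditions (F1) and (F2) at $t=0$ follow from homogeneity. This is not a Kelley time, since $Y=A(s^2+3v^2)\partial_c$ vanishes at the origin but not identically. The polynomial $L$ is the running cost, which is convex.

Leave the final point free, with cost $-\langle\hat\lambda(2),x\rangle-B|(v,w)-(\hat v,\hat w)(2)|^2$, where $B\ge0$. On $\mathcal N$ we have $J''=J_0''-B|(\delta v,\delta w)(2)|^2$, where

$$J_0''=\sum\kappa\varepsilon^2+\tfrac12\int_0^2\bigl(\delta w^2+A(t^2+3\hat v^2)\delta v^2\bigr)dt .$$

Let $B_*=\inf J_0''/|(\delta v,\delta w)(2)|^2$. The last arc alone shows that $B_*>0$. Also $\delta s=0$ and $\langle\hat\lambda,\delta\xi\rangle=0$, so $(\delta v,\delta w)$ determines $\delta\xi$. The two theorems show that $\hat\xi$ is a strict strong local minimizer for $B<B_*$, and is not a strong local minimizer for $B>B_*$.

*Example 2.12* (Assumption 2.4 cannot be omitted). Let $\chi\ge0$ be smooth and supported in $(\frac12,2)$, with $\chi(1)=1$. Let $\phi(s)=e^{-1/s^2}\sin(\pi\log_2s)$. Consider

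$$\dot s=1,\qquad\dot v=\nu\in[-1,1],\qquad\dot c=-\phi(s)\nu-e^{-1/s}\chi(v/s),$$

with $\dot c=0$ for $s\le0$. Start at the origin, take $\hat\nu=\operatorname{sgn}\phi$ and $T=\frac32$, and minimize $c(T)$ subject to $v(T)=\hat v(T)$.

Since $|\hat v|\le t/3$, this is an extremal with switching function $\phi$. All its switchings are regular, and $Z_*=\{0\}$. On $\mathcal N$ we have $\delta\xi(0)=\delta\xi(T)=0$ and $J''=\sum\kappa\varepsilon^2$, so the second variation is uniformly positive.

Now use $\nu=1$ on $[0,\sigma]$, and then $\nu=-1$ until $v$ meets $\hat v$, which happens by time $3\sigma$. The cost changes by at most $2\int_0^{3\sigma}|\phi|-\int_0^\sigma e^{-1/s}ds$. This is negative for all small $\sigma$.

## 3. The second variation at the switching points

In this section we express the cost and the second variation by the same formula. Assumptions 2.1 and 2.4 are in force. The positive constants $c,C$ do not depend on the competing trajectory or on $\rho$.

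### 3.1. Adapted coordinates

In any chart, $\int\langle\hat\lambda,\dot{\hat\xi}-\dot\xi\rangle\,dt$ equals $\int\gamma_u\,dt+O(\|\xi-\hat\xi\|_\infty)$. Integration by parts shows that it is also $O(\|\xi-\hat\xi\|_\infty)$. Therefore

$$\Gamma(u)\to0\quad\text{when }\xi\to\hat\xi\text{ uniformly}. \tag{3.1}$$

We may assume that $g(\hat\xi(\tau))\ne0$ for all $\tau\in Z$. This holds near $Z_*$, so it fails at only finitely many regular times. Add a state $s$ with $\dot s=1$. For each exceptional $\tau$, add a state with derivative $\chi_\tau(s)u_+$, where $u_\pm$ are the weights of $X_\pm$, $\chi_\tau(\tau)=1$, and $\operatorname{supp}\chi_\tau\cap Z=\{\tau\}$. The new states start at zero and are free at $T$, and $\hat\lambda$ is extended by zero.

This extension changes neither $J''$ nor the conditions at degenerate times. The new components of $\delta\xi$ are $0$ or $-\varepsilon_\tau$, so (2.7) persists. By (3.1), $u\to\hat u$ in $L^1([0,T]\setminus Z)$ when $\xi\to\hat\xi$, so the new states converge uniformly as well. In the proof of necessity they are simply left out of the distances and norms.

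Each $\tau\in[0,T]$ now has a compact interval neighborhood $I$ in $[0,T]$, and a cubical chart $x=(y,z)\in\mathbb R^q\times\mathbb R^{n-q}$ around $\hat\xi(I)$, of one of the three kinds below. In each of them $g$ is constant. We write

$$\tilde x=x-\hat\xi(t),\qquad\partial_i=\partial/\partial y_i,\qquad \mathsf Sx=\sum_{i<q}y_i\partial_{i+1},\qquad f=\mathsf Sx+f_0 .$$

*Regular charts* ($\tau\notin Z_*$). Here $q=0$ and $I\cap Z\subset\{\tau\}$. If $\tau\in Z$ we straighten $g$. Otherwise $f$ denotes the maximizing field and $g=0$. Put $P_t\tilde x=\tilde z=\tilde x$ and $R=|P_t\tilde x|$.

*Kelley charts* ($\tau\in Z_*\setminus F$, of order $q$). Choose coordinates with $g_i=\partial_i$ for $i\le q$. Choose $I$ disjoint from $F$, with $\langle\hat\lambda,\partial_q^2f\rangle<0$ on $I$. Then all degenerate times in $I$ have order $q$. Since $\partial_if=\partial_{i+1}$ for $i<q$, the field $f_0$ depends only on $(y_q,z)$. Put $P_t\tilde x=(\tilde y_q,\tilde z)$ and $R=|P_t\tilde x|$.

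*Fuller charts* ($\tau\in F$, taken as the origin of time). Here $q=2$ and $I\cap Z_*=\{0\}$. The point with coordinates $(y,z)$ is $\exp(y_1g_1)\circ\exp(y_2g_2)(z)$, where $z$ runs over a transversal through $\hat\xi(0)$. Then $g=\partial_1$, and $\partial_1f=g_2$ equals $\partial_2$ on $\{y_1=0\}$. Hence $|\partial_1f_0|\le C|y_1|$. Put

$$P_t\tilde x=(t\tilde y_1,\tilde y_2,\tilde z),\qquad R^2=|P_t\tilde x|^2+\tilde y_1^4 .$$

In all three cases

$$|f_0(x)-f_0(\hat\xi(t))|\le CR,\qquad|Df_0(\hat\xi(t))\tilde x|\le C|P_t\tilde x|. \tag{3.2}$$

Moreover, at every $s\in Z_*\cap I$,

$$\dot\phi(t)=O(|t-s|^{2q-1}),\qquad\langle\hat\lambda(s),\partial_i\rangle=0\quad(i\le q). \tag{3.3}$$

At a Fuller time, (3.3) follows from (F1) by integrating (2.2) three times. For $q=1$ it is immediate.

In a Kelley chart with $q\ge2$, we claim that $[g_i,g_j]=0$ for $i+j\le2q$. Suppose this holds for one value of $i+j$. The Jacobi identity gives $[g_{i+1},g_j]=-[g_i,g_{j+1}]$. So the brackets with the next value of the sum agree, up to sign, with one in which both indices are at most $q$, and the claim follows. Consequently $\phi^{(i)}=(-1)^i\langle\hat\lambda,g_{i+1}\rangle$ is Lipschitz for $i\le2q-1$. By Rolle's theorem these derivatives vanish at the nonisolated zero $s$, which proves (3.3).

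Along a trajectory near $\hat\xi$, put $\mu=u_+(1-\hat\nu)-u_-(1+\hat\nu)$, or $\mu=0$ if $g=0$. Then on $I$

$$\dot{\tilde x}=f(\xi)-f(\hat\xi)+\mu g+\eta,\qquad|\hat\nu+\mu|\le1,\qquad\phi\mu\le0,\qquad|\phi\mu|+c|\eta|\le\gamma_u . \tag{3.4}$$

Here $\eta$ is the sum of $u_i(X_i-\hat h_t)(\xi)$ over the remaining indices, for which $(H-H_i)(\hat\lambda)\ge c$ on $I$.

Define $W(t,x)=\langle\hat\lambda(t),\tilde x\rangle$. In a Fuller chart, add to $W$ the correction $\frac12c_*L_2\,t\tilde y_2^2$, where $c_*$ is the first component of $f(\hat\xi(0))$. Let

$$E=-(\partial_tW+\hat h_tW).$$

Since $gW\equiv\phi(t)$ and $d_xW=\hat\lambda$ along $\hat\xi$, we have

$$-\frac d{dt}W(t,\xi(t))=E(t,\xi(t))+\bigl(1+O(|\tilde x|)\bigr)\gamma_u(t). \tag{3.5}$$

Apart from the contribution of the correction, the adjoint equation gives

$$E=-\langle\hat\lambda,\ f(x)-f(\hat\xi)-Df(\hat\xi)\tilde x\rangle .$$

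In regular and Kelley charts there are therefore bounded quadratic forms $\mathcal A_t$ with

$$E=\mathcal A_t[P_t\tilde x]^2+O(|\tilde x|R^2),\qquad\mathcal A_t[P_t\tilde x]^2\ge cR^2-C|\tilde z|^2. \tag{3.6}$$

### 3.2. Estimates at a Fuller time

For a model variation, put $r^2=b^2+t^2a^2+a^4$.

**LEMMA 3.1.** *For small $\rho$, every closed model variation on $K_\rho$ satisfies*

$$\int r^2\,dt\le\frac{1800}\omega\int|\phi\mu|\,dt .$$

*Proof.* On the positive side, let $l_j=2^{-j}\rho$ and $m_j=\int_{l_j}^{2l_j}|\mu|$ for $j\ge1$. Apply (2.5) to the sets $\{|\mu|>s\}$ and integrate over $0<s<2$. By Jensen's inequality,

$$\int_{l_j}^{2l_j}|\phi\mu|\ge\tfrac12\,\omega\, l_j^3m_j^2 .$$

On $[l_j,2l_j]$ we have $|a|\le\sum_{i\le j}m_i$. Young's inequality for convolutions gives

$$\int_0^\rho t^2a^2\le\frac73\sum_j\Bigl(\sum_{i\le j}2^{-3(j-i)/2}\,l_i^{3/2}m_i\Bigr)^2\le\frac{7}{3(1-2^{-3/2})^2}\sum_jl_j^3m_j^2\le\frac{12}\omega\int_0^\rho|\phi\mu| .$$

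The negative side is treated in the same way.

On $K_\rho$, integration by parts gives $\int b^2=-2\int tab$ and $\int a^4=-3\int a^2b\mu$. Since $|\mu|\le2$, it follows that $\int b^2\le4\int t^2a^2$ and $\int a^4\le36\int b^2$. Finally, $12(1+4+144)<1800$. ∎

*Proof of Proposition 2.6.* We have $|V|\le|t|$ and $|U|\le t^2/2$. Hence the factor multiplying each $L_i$ in $\mathcal E_t$ has absolute value at most $r^2$. The excess of a convex polynomial is nonnegative, so $\mathcal E_t\ge-r^2\sum|L_i-L_i'|$. Now apply Lemma 3.1. ∎

**LEMMA 3.2.** *In a Fuller chart,*

$$E=\mathcal E_t(\tilde y_1,\tilde y_2)+O\bigl((|t|+|\tilde x|)R^2+|\tilde z|R\bigr). \tag{3.7}$$

*If a trajectory and a model variation satisfy $d:=\sup_{K_\rho}|\tilde x-(a,b,0)|\le1$, then*

$$\int_{K_\rho}\bigl(|E-\mathcal E_t(a,b)|+|R^2-r^2|\bigr)dt\le C\bigl(\sqrt\rho+\|\tilde x\|_\infty\bigr)\Bigl(d^2+\int_{K_\rho}R^2dt\Bigr). \tag{3.8}$$

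*Proof.* Put $\Phi(t,x)=-\langle\hat\lambda(t),f(x)\rangle$. Subscripts denote derivatives in $y$ at $x=\hat\xi(t)$.

Since $\partial_1^2f=Y$, the functions $-\Phi_{11},-\Phi_{111},-\Phi_{1111}$ are the pairings of $\hat\lambda$ with $Y$, $[g,Y]$, $[g,[g,Y]]$. The Jacobi identity gives $-\langle\ell,[g,[f,Y]]\rangle=L_4+L_2$. Integrating (2.2) and using (F1), we obtain in turn

$$\Phi_{1111}=L_5+O(t),\qquad\Phi_{111}=L_4t+L_5V+O(t^2),$$

$$-\langle\hat\lambda,[f,Y]\rangle=L_3t+(L_4+L_2)V+O(t^2),$$

$$\Phi_{11}=\tfrac12L_3t^2+L_4tV+\tfrac12L_5V^2+L_2U+O(t^3).$$

On $\{y_1=0\}$, every field $X$ with first component $X^1$ satisfies $[g_2,X]=\partial_2X-X^1Y$. Apply this once to $Y$ and twice to $f$. Since $\langle\ell,Y\rangle=0$, we get

$$\Phi_{112}=L_2+O(t),\qquad\Phi_{22}=L_1+c_*L_2+O(t).$$

Finally, $\partial_1f$ is constant on $\{y_1=0\}$, and the first coordinate of $\hat\xi(t)$ is $V+c_*t+O(t^2)$. Hence

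$$\Phi_{12}=L_2(V+c_*t)+O(t^2),\qquad\partial_z\Phi_1=O(t).$$

Expand $\Phi$ to order four in $\tilde x$. Since $|\tilde x|^2\le CR$, the remainder is $O(|\tilde x|R^2)$. The terms in $\tilde y_1\tilde z$, $\tilde y_2\tilde z$, $\tilde z^2$, and $\tilde y_1^2\tilde z$ are $O(|\tilde z|R)$. The six $y$-derivatives computed above contribute

$$\mathcal E_t(\tilde y_1,\tilde y_2)+\tfrac12c_*L_2(\tilde y_2^2+2t\tilde y_1\tilde y_2)+O(|t|R^2).$$

Every other monomial of degree three or four is $O(|\tilde x|R^2)$. By (3.2), the correction in $W$ cancels the middle term up to $O(|t|R^2)$. This proves (3.7).

On bounded sets we have $|\nabla_{a,b}\mathcal E_t|\le Cr$ and $|R-r|\le Cd$. The integrand in (3.8) is therefore at most $C((\rho+|\tilde x|)R^2+dR+d^2)$. The Cauchy–Schwarz inequality completes the proof. ∎

In particular $|E|\le CR^2$. So in a Fuller chart too, the quadratic part of $E$ is $\mathcal A_t[P_t\tilde x]^2$ with $\mathcal A_t$ bounded.

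**LEMMA 3.3.** *Let the strict Legendre condition hold at a Fuller time. Put $d_0=|\tilde x(0)|$ if this time is an end of the time interval, and $d_0=\min_{K_\rho}|\tilde z|$ otherwise. For each small $\rho$, all trajectories close enough to $\hat\xi$ satisfy*

$$\int_{K_\rho}(E+\gamma_u)\,dt\ge c\int_{K_\rho}(R^2+\gamma_u)\,dt-C\rho\sum_{t\in\{\pm\rho\}\cap K_\rho}|P_t\tilde x(t)|^2-C\sqrt\rho\,d_0^2. \tag{3.9}$$

*The required closeness may depend on $\rho$, but the constants do not.*

*Proof.* Let $\Omega_\rho=\int_{K_\rho}(R^2+\gamma_u)$. Take the model variation with the control $\mu$ of (3.4). If $0$ is an end of $K_\rho$, let $(a,b)(0)=0$. Otherwise let $(a,b)(-\rho)=\tilde y(-\rho)$. By (3.2), (3.4), and the boundedness of $\gamma_u$,

$$d\le C\bigl(d_0+\sqrt{\rho\,\Omega_\rho}\bigr). \tag{3.10}$$

We extend $(a,b)$ to a closed variation, describing the positive side only. Put $m_+=|a(\rho)|+|b(\rho)|/\rho$. By (3.1) and (3.10), $m_+/\rho$ is as small as we wish when $\xi$ is close to $\hat\xi$.

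Let $t'<t''$ be the first two switching times not smaller than $2\rho$. By (F2), they are at most $2\rho/\theta^2$, and the arcs adjacent to them have length at least $2\theta\rho$. Moving them produces two pulses $\mu=\pm2$, with integrals $m'$ and $m''$ of either sign. Since $\frac d{dt}(b-ta)=-t\mu$, the variation vanishes after the second pulse exactly when

$$m'+m''=-a(\rho),\qquad t'm'+t''m''\pm\tfrac14(m'^2-m''^2)=b(\rho)-\rho\,a(\rho).$$

The sign depends only on the direction of the switching at $t'$. Divide these equations by $\rho$ and $\rho^2$. In the unknowns $m'/\rho$ and $m''/\rho$, the linear part has a uniformly bounded inverse. The inverse function theorem gives a solution with $|m'|+|m''|\le Cm_+$.

On the added interval we have $|a|\le Cm_+$, $|b|\le C\rho m_+$, and $|\dot\phi|\le C\rho^3$. So the integral of $r^2+|\mathcal E_t|+|\phi\mu|$ over it is at most $C\rho^3m_+^2$.

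Apply (2.4) and Lemma 3.1 to the extension. This gives

$$\int_{K_\rho}(|\phi\mu|+\mathcal E_t)\ge c\int_{K_\rho}(r^2+|\phi\mu|)-C\rho^3\sum m_\pm^2 ,$$

where we may take $c\le1$. Here $\rho^3m_\pm^2\le C\rho\,(|P_{\pm\rho}\tilde x(\pm\rho)|^2+d^2)$. Add the integral of $\gamma_u-|\phi\mu|\ge0$ to both sides. Then use (3.8) and (3.10), assuming $\|\tilde x\|_\infty\le\sqrt\rho$. The resulting error is at most $C\sqrt\rho\,(\Omega_\rho+d_0^2)$, and its first part is absorbed when $\rho$ is small. ∎

### 3.3. A formula for the cost

Call $t\in(0,T)$ *good* if either $t\notin Z$, or $t\notin F$ and $Z$ accumulates at $t$ from both sides. All but countably many times are good. When (2.7) is assumed, we also require it to hold at $t$.

By compactness there is a partition $0=s_0<\dots<s_p=T$, with good interior nodes, such that each $I_j=[s_{j-1},s_j]$ carries one of our charts. We take the intervals with Fuller charts to be sets $K_\rho$, with $\rho$ small. Any prescribed good time can be made a node.

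At each node choose a smooth map $\zeta_j$ vanishing at $\hat\xi(s_j)$, as follows.

- If $s_j\notin Z$ or $j\in\{0,p\}$, let $\zeta_j$ be a chart.
- Otherwise both adjacent charts are Kelley charts of the same order, with the same leaves $\{z=\text{const}\}$. Let $\zeta_j$ be a submersion with these leaves as fibers.

Let $W_j$ be the function $W$ on $I_j$. Put $W_0=\alpha-\alpha(x_0)$ and $W_{p+1}=\beta(x_T)-\beta$. At time $s_j$, the function $W_j-W_{j+1}$ vanishes at $\hat\xi(s_j)$ together with its differential. By (3.3) it is constant on the fibers of $\zeta_j$. It therefore equals $B_j\circ\zeta_j$, where $B_j(0)=0$ and $dB_j(0)=0$.

Let $\mathbb H$ be the Hilbert space of triples $e=((\zeta^j),o,(m_\tau)_{\tau\in Z_0})$ with

$$\|e\|^2=\sum_j|\zeta^j|^2+\int_0^T|o|^2dt+\sum_\tau\kappa(\tau)m_\tau^2<\infty .$$

Here $\zeta^j$ and $o(t)$ lie in the target spaces of $\zeta_j$ and $P_t$. The quadratic form

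$$Q(e)=\frac12\sum_jD^2B_j(0)[\zeta^j]^2+\int_0^T\mathcal A_t[o]^2dt+\frac14\sum_\tau\kappa(\tau)m_\tau^2$$

is continuous on $\mathbb H$.

For a variation $\delta e$, the function $\delta\xi$ solves $\delta\dot\xi=Df(\hat\xi)\delta\xi$ in each chart. At $\tau\in\Theta$ it jumps by $m_\tau g$, where $m_\tau=\pm2\varepsilon_\tau$. We put

$$\iota\,\delta e=\bigl((d\zeta_j\,\delta\xi(s_j)),\ P\delta\xi,\ (m_\tau)_{\tau\in Z_0}\bigr)\in\mathbb H .$$

A jump at an interior node causes no ambiguity, since $d\zeta_j\,g=0$ there.

**LEMMA 3.4.** *For trajectories near $\hat\xi$,*

$$J(\xi)-J(\hat\xi)=\sum_jB_j\bigl(\zeta_j(\xi(s_j))\bigr)+\int_0^TE\,dt+\bigl(1+O(\|\tilde x\|_\infty)\bigr)\Gamma(u). \tag{3.11}$$

*The point $(x_0,0)$ is critical for each subproblem, and $J''[\delta e]^2=Q(\iota\,\delta e)$.*

*Proof.* Integrating (3.5) over each $I_j$ and adding gives (3.11).

The same computation applies to the broken trajectory $S_t(x,\varepsilon)$. The last term of (3.11) is then replaced by minus the sum of the jumps of $W$. At $\tau\in Z$ we have $gW\equiv0$, so $X_\pm W=fW$. The jump of $W$ under (2.6) is therefore

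$$\tfrac12\varepsilon_\tau^2(X_-^2-2X_-X_++X_+^2)W+O(\varepsilon_\tau^3)=\varepsilon_\tau^2\,[g,f]W+O(\varepsilon_\tau^3).$$

At $\hat\xi(\tau)$ we have $[g,f]W=-\kappa(\tau)$. Thus there are no first order terms, and the second order terms add up to $Q(\iota\,\delta e)$. ∎

## 4. Proof of the theorems

We measure a competing pair by

$$\Omega(\xi,u)=\sum_j|\zeta_j(\xi(s_j))|^2+\int_0^TR^2dt+\Gamma(u).$$

If $\Omega=0$, then $\xi=\hat\xi$. This is clear in regular and Fuller charts. In a Kelley chart, $\tilde y_q$, $\tilde z$, and $\eta$ vanish, and (3.4) gives $\tilde y_{i-1}=\dot{\tilde y}_i=0$ for $i=q,\dots,2$.

In sections 4.1 and 4.2 the strict Legendre condition is assumed on $F$. We fix admissible pairs $(\xi_k,u_k)$ with $\xi_k\to\hat\xi$ uniformly and $\sigma_k^2:=\Omega(\xi_k,u_k)>0$. By (3.1), $\sigma_k\to0$.

### 4.1. The limit variation

**LEMMA 4.1.** *Along a subsequence there is $e=((\zeta^j),o,(m_\tau))\in\mathbb H$ with the following properties.*

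1. *$\zeta_j(\xi_k(s_j))/\sigma_k\to\zeta^j$, and $P\tilde x_k/\sigma_k\to o$ weakly in $L^2$. The components $\tilde z_k/\sigma_k$ converge strongly in $L^2$.*
2. *For every continuous function $\varphi$ on $I_j$ vanishing near $Z_*$, $\ \sigma_k^{-1}\int_{I_j}\varphi\mu_k\,dt\to\sum_{\tau\in Z_0\cap I_j}\varphi(\tau)m_\tau$.*
3. *$\liminf\sigma_k^{-2}\bigl(J(\xi_k)-J(\hat\xi)\bigr)\ge Q(e)$.*

*Proof.* The limits $\zeta^j$ and $o$ exist along a subsequence by the definition of $\sigma_k$.

On compact subsets of $I_j\setminus Z$, (3.4) gives $\|\mu_k\|_{L^1}=O(\sigma_k^2)$. Now let $\tau\in Z_0$ and $0<\kappa'<\kappa(\tau)$. Let $K$ be an interval neighborhood of $\tau$ on which $|\phi|\ge\kappa'|t-\tau|$. Since $|\mu_k|\le2$, a mass $m$ of $|\mu_k|$ on one side of $\tau$ contributes at least $\kappa'm^2/4$ to $\int_K|\phi\mu_k|$. Also $\mu_k$ has opposite signs on the two sides. Hence

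$$\|\mu_k\|_{L^1(K)}=O(\sigma_k),\qquad\int_K\gamma_{u_k}\ge\frac{\kappa'}4\Bigl(\int_K\mu_k\Bigr)^2. \tag{4.1}$$

By a diagonal argument, $\sigma_k^{-1}\int_K\mu_k$ converges for every $\tau$ to a number $m_\tau$, which does not depend on $K$. This proves statement 2. Using (4.1) on finitely many disjoint neighborhoods and letting $\kappa'\to\kappa$, we obtain for every relatively open $O\subset[0,T]$

$$\liminf\sigma_k^{-2}\int_O\gamma_{u_k}\ge\frac14\sum_{\tau\in Z_0\cap O}\kappa(\tau)m_\tau^2 . \tag{4.2}$$

In particular $e\in\mathbb H$.

At the nodes $\tilde z_k=O(\sigma_k)$. By (3.2), (3.4), and, in regular charts, (4.1), the sequence $\tilde z_k/\sigma_k$ is bounded in $W^{1,1}(I_j)$. It is therefore uniformly bounded and precompact in $L^2$. This proves statement 1.

For statement 3 we use (3.11). The node terms converge. In a regular or Kelley chart, (3.6) shows that $\mathcal A_t$ becomes nonnegative after adding $C|\tilde z|^2$. Weak lower semicontinuity, strong convergence of $\tilde z_k/\sigma_k$, and (4.2) give

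$$\liminf\sigma_k^{-2}\int_{I_j}(E+\gamma_{u_k})\ge\int_{I_j}\mathcal A_t[o]^2+\frac14\sum_{\tau\in Z_0\cap I_j}\kappa(\tau) m_\tau^2 . \tag{4.3}$$

It remains to prove (4.3) in a Fuller chart. Each component of $I_j\setminus K_\rho$ contains a node at which $\tilde x_k=O(\sigma_k)$, and only finitely many points of $Z$. Gronwall's inequality and (4.1) give

$$\|\tilde x_k\|_{W^{1,1}(I_j\setminus K_\rho)}\le C_\rho\sigma_k . \tag{4.4}$$

We may thus assume that $P\tilde x_k/\sigma_k\to o$ almost everywhere on $I_j$. Then (4.3) holds on $I_j\setminus K_\rho$ for almost every $\rho$, by dominated convergence and (4.2).

For almost every small $\rho$, Lemma 3.3 gives

$$\liminf\sigma_k^{-2}\int_{K_\rho}(E+\gamma_{u_k})\ge-C\rho\sum|o(\pm\rho)|^2-C\sqrt\rho .$$

Since $o\in L^2$, the right-hand side tends to zero along a suitable sequence of such $\rho\to0$. This proves (4.3) on $I_j$. ∎

### 4.2. Reduction to finitely many switching times

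**LEMMA 4.2.** *The limit $e$ belongs to the closure of $\iota(\mathcal N)$.*

*Proof.* Let $\mathcal V$ be the image under $\iota$ of all variations, without end point conditions. We first show that $e\in\overline{\mathcal V}$. Let

$$\Lambda=\sum_j\vartheta^j\zeta^j+\int_0^T\vartheta\,o\,dt+\sum_\tau\kappa(\tau)\vartheta_\tau m_\tau$$

be a continuous linear functional on $\mathbb H$ that vanishes on $\mathcal V$. We must prove that $\Lambda(e)=0$.

*Step 1: an adjoint equation.* Define a covector $\pi(t)$ along $\hat\xi$ by

$$\pi(T+)=0,\qquad\pi(s_j-)=\pi(s_j+)+\vartheta^jd\zeta_j,\qquad\dot\pi=-\pi Df(\hat\xi)-\vartheta P_t\ \text{ on each }I_j .$$

Let $\psi=\langle\pi,g\rangle$, extended continuously to each closed $I_j$. The function $|\psi|$ is continuous on $Z$, because $d\zeta_j\,g=0$ at interior nodes in $Z$. Integration by parts gives

$$\Lambda(\iota\,\delta e)=\langle\pi(0-),\delta x\rangle+\sum_{\tau\in\Theta}\psi(\tau)m_\tau+\sum_{\tau\in Z_0}\kappa(\tau)\vartheta_\tau m_\tau .$$

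Hence $\pi(0-)=0$, $\psi(\tau)=-\kappa(\tau)\vartheta_\tau$ on $Z_0$, and $\psi=0$ on $\Theta\cap Z_*$. Since $\sum\kappa(\tau)\vartheta_\tau^2<\infty$ and $\Theta$ is dense,

$$\psi^2\le C\kappa\quad\text{on }Z. \tag{4.5}$$

*Step 2: the components $\pi_1,\dots,\pi_q$ vanish at every $s\in Z_*\cap I_j$.* By (4.5) and (3.3), $\psi(t)=O(|t-s|^{q-1/2})$ for $t\in Z\cap I_j$. This settles the case $q=1$. If $q\ge2$, then $Z\cap I_j$ accumulates at $s$, by Definitions 2.2 and 2.3 and the choice of the nodes.

In a Kelley chart, $\dot\pi_i=-\pi_{i+1}$ for $i<q$. So $\psi=\pi_1$ belongs to the Sobolev space $H^q\subset C^{q-1}$. The estimate forces its Taylor polynomial of degree $q-1$ at $s$ to vanish.

In a Fuller chart, $\pi_2\in H^1$, and (3.2) gives

$$\dot\psi=-\pi_2+t\,\vartheta'(t),\qquad\vartheta'\in L^2 . \tag{4.6}$$

Thus $\psi(0)=0$ and $\psi(t)=-\pi_2(0)t+o(t)$. The estimate forces $\pi_2(0)=0$.

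*Step 3: pairing with the trajectories.* On each $I_j$ we have

$$\dot{\tilde x}_k=Df(\hat\xi)\tilde x_k+\mu_kg+\eta_k',\qquad\|\eta_k'\|_{L^1}=o(\sigma_k).$$

Indeed, in regular and Kelley charts $|\eta_k'|\le C(R^2+\gamma_{u_k})$. In a Fuller chart, (3.2) on $K_\rho$ and (4.4) outside it give $\|\eta_k'\|_{L^1}\le C\sqrt\rho\,\sigma_k+C_\rho\sigma_k^2$ for every small $\rho$.

Integrate $\frac d{dt}\langle\pi,\tilde x_k\rangle$ over each $I_j$ and add. The boundary terms at $s_j$ form a smooth function of $\xi_k(s_j)$ that vanishes at $\hat\xi(s_j)$, with differential $\vartheta^jd\zeta_j$. By Step 2, this function is constant on the fibers of $\zeta_j$. So it equals $\vartheta^j\zeta_j(\xi_k(s_j))+O(\sigma_k^2)$. Dividing by $\sigma_k$, we find

$$\sum_j\vartheta^j\zeta^j+\int_0^T\vartheta\,o\,dt=\lim_k\sigma_k^{-1}\int_0^T\psi\mu_k\,dt. \tag{4.7}$$

*Step 4: the degenerate times contribute nothing to (4.7).* Fix $I=I_j$ meeting $Z_*$. Choose smooth functions $0\le\chi_\rho\le1$ with $|\chi_\rho^{(i)}|\le C\rho^{-i}$, equal to $1$ near $Z_*\cap I$ and supported within distance $\rho$ of that set.

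We construct covectors $\pi^\rho$ with first component $\chi_\rho\psi$, vanishing on $Z_*\cap I$, such that

$$\dot\pi^\rho+\pi^\rho\mathsf S=\vartheta^\rho P_t,\qquad\epsilon_\rho:=\|\pi^\rho\|_\infty+\|\vartheta^\rho\|_{L^2}\to0\quad\text{as }\rho\to0. \tag{4.8}$$

In a Kelley chart, put $\varphi=\chi_\rho\psi$ and

$$\pi^\rho=(\varphi,-\dot\varphi,\dots,(-1)^{q-1}\varphi^{(q-1)},0).$$

It suffices to show that $\varphi\to0$ in $H^q$. By Step 2, $\psi,\dots,\psi^{(q-1)}$ vanish on $Z_*\cap I$, and so $\psi^{(q)}=0$ almost everywhere on that set. Let $O_\rho=\{t\in I:0<\operatorname{dist}(t,Z_*\cap I)<\rho\}$. Its components have length at most $2\rho$, and each has an end in $Z_*\cap I$. Poincaré's inequality gives

$$\|\psi^{(i)}\|_{L^2(O_\rho)}\le(2\rho)^{q-i}\|\psi^{(q)}\|_{L^2(O_\rho)} .$$

Thus $\|\varphi\|_{H^q}\le C\|\psi^{(q)}\|_{L^2(O_\rho)}$, which tends to zero because $|O_\rho|\to0$.

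In a Fuller chart, put

$$\pi^\rho=(\chi_\rho\psi,\ \chi_\rho\pi_2-\dot\chi_\rho\psi,\ 0).$$

By (4.6), the equation in (4.8) holds with

$$\vartheta^\rho=\bigl(\chi_\rho\vartheta',\ \chi_\rho\dot\pi_2+\dot\chi_\rho(\pi_2-\dot\psi)-\ddot\chi_\rho\psi,\ 0\bigr).$$

Step 2 and (4.6) give $\pi_2=o(|t|^{1/2})$, $\|\dot\psi\|_{L^2(K_\rho)}=o(\rho)$, and $\psi=o(|t|^{3/2})$. Hence $\epsilon_\rho\to0$ in this case too.

Now (3.4) and (4.8) give

$$\frac d{dt}\langle\pi^\rho,\tilde x_k\rangle=\chi_\rho\psi\mu_k+\vartheta^\rho P_t\tilde x_k+\langle\pi^\rho,f_0(\xi_k)-f_0(\hat\xi)+\eta_k\rangle .$$

At each end of $I$, either $\tilde x_k=O(\sigma_k)$ or $\pi^\rho=0$. Integrating and using (3.2), we get

$$\Bigl|\int_I\chi_\rho\psi\mu_k\,dt\Bigr|\le C\epsilon_\rho\sigma_k .$$

Apply Lemma 4.1(2) to $(1-\chi_\rho)\psi$ and then let $\rho\to0$. On intervals that do not meet $Z_*$, apply it directly to $\psi$. The limit in (4.7) is then the absolutely convergent series

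$$\sum_{\tau\in Z_0}\psi(\tau)m_\tau=-\sum_{\tau\in Z_0}\kappa(\tau)\vartheta_\tau m_\tau .$$

So $\Lambda(e)=0$, and therefore $e\in\overline{\mathcal V}$.

*Step 5: the end point conditions.* The conditions defining $\mathcal N$ can be written as $\mathcal C(\iota\,\delta e)=0$, where $\mathcal C$ is a linear function of $(\zeta^0,\zeta^p)$. Since the $\xi_k$ are admissible, $\mathcal Ce=0$.

Choose a linear right inverse $\mathcal R:\mathcal C(\mathcal V)\to\mathcal V$ of $\mathcal C$. It is continuous because its domain is finite-dimensional. If $e_i\in\mathcal V$ tends to $e$, then $e_i-\mathcal R\mathcal Ce_i$ lies in $\iota(\mathcal N)$ and also tends to $e$. ∎

### 4.3. Sufficiency

*Proof of Theorem 2.8.* We claim that, for some $c>0$, all admissible pairs with $\xi$ near $\hat\xi$ satisfy

$$J(\xi)-J(\hat\xi)\ge c\,\Omega(\xi,u). \tag{4.9}$$

Otherwise there is a sequence as above with $J(\xi_k)-J(\hat\xi)<\sigma_k^2/k$. Lemma 4.1 gives $Q(e)\le0$. By Lemmas 4.2 and 3.4, there are $\delta e_i\in\mathcal N$ with $\iota\,\delta e_i\to e$ and $J''[\delta e_i]^2\to Q(e)$.

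By (2.7), $\delta\xi_i(0)\to0$ and $\delta\xi_i(T)\to0$. Also $\operatorname{dist}(\delta\xi_i(t),D_t)\to0$ at every good time $t$. Therefore all $\zeta^j$ vanish. Since $D_t$ has no $z$-component, the $z$-component of $o$ vanishes too. By Lemma 4.1(1),

$$\sum_j|\zeta_j(\xi_k(s_j))|^2+\int_0^T|\tilde z_k|^2dt=o(\sigma_k^2).$$

Now insert (3.6) and (3.9) into (3.11). When $K_\rho=I_j$, the negative terms of (3.9) are bounded by the node values. We obtain

$$J(\xi_k)-J(\hat\xi)\ge c\,\sigma_k^2-o(\sigma_k^2),$$

which is a contradiction. This proves (4.9).

Since $\Omega>0$ for $\xi\ne\hat\xi$, the minimum is strict. Since any good time can be a node, (4.9) gives (2.8). If $p_0=0$, then $J$ vanishes on admissible trajectories, so $\hat\xi$ is the only one in the neighborhood. ∎

### 4.4. Necessity

*Proof of Theorem 2.9.* A *true variation* consists of three data:

- a vector $\delta x\in T_{x_0}N_0$;
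- finitely many shifts of regular switching times;
- a bounded change of $\hat\nu$, supported in a subset of $Z$ on which $|\hat\nu|$ stays away from $1$.

Finitely many true variations generate a family of trajectories starting on $N_0$, defined for small values of a parameter $h$. Their final points are smooth in $h$, and $\|\tilde x\|_\infty=O(|h|)$. The map $\iota$ is defined on true variations through their linearized trajectories. Along a smooth curve in the family with parameter $\sigma$ and tangent $\delta e$, (3.11) and dominated convergence give

$$\Gamma=\sigma^2\sum\kappa(\tau)\varepsilon_\tau^2+o(\sigma^2),\qquad J-J(\hat\xi)=\sigma^2Q(\iota\,\delta e)+o(\sigma^2). \tag{4.10}$$

Every variation with $\delta x\in T_{x_0}N_0$ is a limit in $\mathbb H$ of true variations. To see this, replace a jump $m_\tau g$ at a degenerate $\tau\in\Theta$ by the control change $m_\tau\mathbf 1_\Sigma/|\Sigma|$. Here $\Sigma$ is a set of positive measure on which $|\hat\nu|$ stays away from $1$, and the definition of $\Theta$ lets us take it arbitrarily close to $\tau$. The linearized trajectories converge boundedly away from the jump times. The node values converge as well, since $d\zeta_j\,g=0$ at interior nodes in $Z$.

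By (2.9), we can therefore fix true variations $\delta e^1,\dots,\delta e^l$ whose final values form a basis of $T_{x_T}M/T_{x_T}N_T$. Adding small combinations of them, we approximate any $\delta e\in\mathcal N$ by true variations with $\delta\xi(T)\in T_{x_T}N_T$. By the implicit function theorem, each of these is tangent to a curve of admissible trajectories.

Apply (4.10) and pass to the limit. Minimality gives $J''[\delta e]^2\ge0$, which is statement 1. If (2.8) holds at a good time $t$, we take $t$ as a node and obtain (2.7) with the same constant.

It remains to deduce (2.4) from (2.8). Fix $\tau\in F$. For small $\rho$, the variations $\delta e^i$ do not change the control on $K_\rho$. Let $(a,b)$ be a closed model variation on $K_\rho$, and put $G=\int|\phi\mu|$. Then $G\le C\rho^5$ and $|a|+|b|\le C\rho$, and Lemma 3.1 gives $\int r^2\le CG$.

In the family generated by the $\delta e^i$, replace $\hat\nu$ by $\hat\nu+\mu$ on $K_\rho$, and call the resulting trajectories $\xi^h$. At the left end of $K_\rho$, the difference $\tilde x-(a,b,0)$ is $O(|h|)$. By (3.2) and (3.4), its derivative is bounded by $C(r+|\tilde x-(a,b,0)|)$. Gronwall's inequality gives

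$$d\le C\bigl(|h|+\sqrt{\rho G}\bigr).$$

The same bound holds for $|\tilde x|$ at the ends of $K_\rho$ and outside it.

As $\rho\to0$, the maps $h\mapsto\xi^h(T)$ converge in $C^1$, uniformly in $\mu$, to the map with $\mu=0$. That map is transversal to $N_T$. Hence $\xi^h$ is admissible for some $h$ with $|h|\le C\sqrt{\rho G}$.

For this $h$, the terms of (3.11) that come from the nodes and from outside $K_\rho$ are $O(\rho G)$. Also $\int_{K_\rho}R^2\le CG$ and $\|\tilde x\|_\infty\le C\rho$. By (2.8), (3.11), and (3.8),

$$cG\le J(\xi^h)-J(\hat\xi)\le\int_{K_\rho}\bigl(|\phi\mu|+\mathcal E_t(a,b)\bigr)dt+C\sqrt\rho\,G .$$

For small $\rho$ this is (2.4). The opposite implication in statement 2 is Theorem 2.8. ∎
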